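# Connectivity Is Enough: Zeroth-Order Topology and the Expressivity of Pruned Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological pruning methods keep each layer of a network connected, in the hope that a connected mask can be retrained to do what a dense layer did. We determine what connectivity guarantees about the functions a pruned network can represent. Our main result is that connectivity adds up across layers. For arbitrary $n\times n$ masks with connectivities $\kappa_1,\dots,\kappa_L$, the products of masked matrices form a set of dimension at least $n\min\{n,1+\sum_t\kappa_t\}$, with equality for the sparsest such masks. In particular, a generic complex matrix is a product of $n-1$ matrices with any prescribed fully indecomposable patterns, and $n-1$ is optimal. With eight times as many layers, every real matrix is a real product. It follows that magnitude pruning with a connectivity check can produce masks that exactly represent every dense ReLU network of the same width and comparable parameter count, whatever weights were pruned. In residual networks, one arbitrary spanning tree per block suffices, and the topologically critical compression ratio of Balwani and Krzyston is the exact threshold for universality.

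## 1. Introduction

Pruning can remove most of the weights of a deep neural network (DNN) at little cost in accuracy, provided that the remaining weights are retrained (Han et al., 2015; Frankle & Carbin, 2019). Retraining can only succeed if the mask is able to represent a good function. The masks found by Iterative Magnitude Pruning (IMP) depend on the data and on the course of training. They are neither designed nor independent random graphs, and they differ from layer to layer. A guarantee for such masks has to rest on a property that can be checked or enforced during pruning.

Balwani & Krzyston (2022) proposed zeroth-order topology as this property. The zeroth persistence diagram of an $m\times n$ layer is determined by its maximum spanning tree (MST). They therefore define the *topologically critical compression ratio* $\eta_\tau=mn/(m+n-1)$ and a variant of IMP, called T-IMP, that never removes the MST. Their results concern the graph of the layer, and leave open whether preserving its topology preserves anything about what the network can compute. We answer this question for expressivity.

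### 1.1 Related Work

Neural persistence is due to Rieck et al. (2019). Girrbach et al. (2023) found that in deep networks it largely tracks the variance of the weights, which adds to the need for a functional justification of topological criteria.

Existing expressivity results mostly rely on special masks. Dao et al. (2020) use butterfly patterns, and Chen et al. (2026) use diagonal plus low-rank factors. Gadhikar et al. (2023), Giannou et al. (2023) and Pham et al. (2026) use random masks in networks wider than the target. Yun et al. (2020) derive universality of sparse attention from connectivity, without an optimal parameter count.

The closest mathematical results come from matrix theory. Lewin (1971) showed that a product of $n-1$ nonnegative fully indecomposable matrices has no zero entry. This says that every input reaches every output, but not that the $n^2$ entries can be set independently. Ye (2017) proved, over $\mathbb C$ and for the tridiagonal pattern, that $2n$ factors give a generic matrix and $8n$ give every matrix, while $n-1$ are necessary. His argument uses LU factorization, which needs an ordering of the coordinates that suits all factors. Unrelated masks have no such ordering. We close the gap in the generic count at $n-1$, and do so for every sequence of fully indecomposable patterns.

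Our proofs borrow three ideas: degeneration of subspaces under diagonal scaling, as in Gröbner theory; the geometric Dilworth truncation (Lovász, 1977); and the coordinates at infinity on $GL_n$ of De Concini & Procesi (1983). We prove the forms that we need.

### 1.2 Contributions

- A sharp lower bound on the dimension of a pruned linear network, additive in the connectivities of its layers and valid for all masks (Theorem 3.1).
- Exact real factorization of every matrix, and exact representation of every dense ReLU network, on arbitrary connected masks with no increase in width (Theorem 3.2, Corollary 3.3).
- A functional meaning for $\eta_\tau$ as the exact threshold for universality of residual blocks with tied masks (Theorem 3.4, Proposition 3.5).
- A version of IMP whose masks always meet our hypotheses, using at most $32n^2$ weights per dense layer represented (Theorem 3.6).

## 2. Background & Notation

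Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $\sigma$ is the ReLU. "Generic" means outside a proper algebraic subset.

### 2.1 Pruned Networks

A *mask* $M\subseteq[m]\times[n]$ is a bipartite graph between outputs (rows) and inputs (columns). We write $\mathbb R^M$ for the matrices that vanish outside $M$. A retained weight may take any value, including zero. Biases are not pruned.

A *plain network* of width $n$ with masks $M_1,\dots,M_L$ computes $T_L\circ\sigma\circ\dots\circ\sigma\circ T_1$, where $T_t(x)=W_tx+b_t$ and $W_t\in\mathbb R^{M_t}$. It is *dense* if all masks are full. Narrower networks are included by padding with zeros. Put
$$\mathcal P(M_1,\dots,M_L)=\{W_L\cdots W_1:\ W_t\in\mathbb R^{M_t}\}.$$
The dimension of this set is the largest rank of the Jacobian of the product map.

A *residual block with tied mask* $M\subseteq[m]\times[n]$ computes
$$x\mapsto x+B\,\sigma(Ax+b)+c,\qquad A,\ B^{\top}\in\mathbb R^M .$$
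Only the supports of $A$ and $B^\top$ are tied. Their values are independent.

### 2.2 Connectivity of a Layer

For a set $S$ of outputs, let $N(S)$ be the set of adjacent inputs.

**Definition 2.1.** Let $0\le\kappa\le n-1$. An $n\times n$ mask is *$\kappa$-connected* if $|N(S)|\ge\min\{n,|S|+\kappa\}$ for every nonempty $S$.

Equivalently, the mask has no empty $a\times b$ block with $a,b\ge1$ and $a+b>n-\kappa$. The notion is therefore invariant under transposition and under relabelling of neurons. A $\kappa$-connected mask has at least $(\kappa+1)n$ weights. The cyclic band with $\kappa+1$ diagonals attains this number.

The following facts are standard (see Brualdi & Ryser, 1991). A mask is 0-connected if and only if it contains a perfect matching. Once that matching is placed on the diagonal, $\kappa$-connectivity is strong $\kappa$-vertex-connectivity of the resulting digraph, and can be tested by maximum flows. The 1-connected masks are called *fully indecomposable*.

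### 2.3 Zeroth-Order Topology

The Betti number $\beta_0$ counts connected components. The *core* of a square mask is the spanning subgraph formed by the edges that lie in some perfect matching. A mask is 1-connected exactly when its core has $\beta_0=1$.

Regular masks equal their cores, as do symmetric masks that contain the diagonal. For these, 1-connectivity means that the layer contains a spanning tree.

## 3. A Functional Perspective on Topological Pruning

The results of this section can be summarized as follows.

> *A $\kappa$-connected layer contributes $\kappa n$ degrees of freedom, wherever its weights sit and whatever the other masks are, until all $n^2$ are present. Connected sparse layers can therefore replace dense ones at a constant-factor cost in weights.*

### 3.1 Connectivity Adds Up

**Theorem 3.1.** *Let $M_t$ be $\kappa_t$-connected for $t=1,\dots,L$, and let $K=\sum_t\kappa_t$. Then*
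$$n\min\{n,K+1\}\ \le\ \dim\mathcal P(M_1,\dots,M_L)\ \le\ \min\Big\{n^2,\ \sum_t|M_t|-(L-1)n\Big\}.$$
*The bounds coincide when $|M_t|=(\kappa_t+1)n$ for all $t$. If $K\ge n-1$, then $\mathcal P$ has nonempty interior, and a generic complex matrix is a product of complex matrices with these masks.*

*Proof.* In Appendix A.1.

The number $\sum_t|M_t|-(L-1)n$ is the first Betti number of the network's graph after all inputs and outputs are identified to one point. For the sparsest $\kappa$-connected masks, each independent cycle of this graph thus contributes exactly one degree of freedom, up to the maximum of $n^2$.

### 3.2 Exact Representation with Real Weights

Full dimension does not give every real matrix (see Section 4.2), so the real case needs a separate argument. Call a run of consecutive layers *complete* if its connectivities sum to at least $n-1$.

**Theorem 3.2.** *If $M_1,\dots,M_L$ can be divided into four complete runs, then $\mathcal P(M_1,\dots,M_L)$ contains every invertible real matrix. With eight complete runs, it contains every real matrix.*

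*Proof.* In Appendices A.2 and A.3.

**Corollary 3.3.** *Let $\kappa\ge1$, and fix any sequence of $8\ell\lceil (n-1)/\kappa\rceil$ masks that are $\kappa$-connected. For every dense ReLU network $f$ of width $n$ with $\ell$ layers and every compact $\Omega\subset\mathbb R^n$, some plain network with these masks equals $f$ on $\Omega$.*

*Proof.* In Appendix A.3.

For $\ell=1$ the depth is optimal up to the factor 8. Indeed, after $L$ cyclic band layers an output depends on at most $\kappa L+1$ inputs.

### 3.3 The Topologically Critical Compression Ratio

With skip connections, the relevant condition is ordinary connectedness of the bipartite graph, and the layers may be rectangular.

**Theorem 3.4.** *Consider $L$ residual blocks on $\mathbb R^n$ with arbitrary hidden widths and arbitrary connected tied masks, for example spanning trees.*

1. *The products $(I+B_LA_L)\cdots(I+B_1A_1)$ form a set of dimension at least $n\min\{n,L\}$.*
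2. *If $L\ge 9n$, every real matrix is such a product.*
3. *If $L\ge10n\ell$, the network can represent every dense ReLU network of width $n$ with $\ell$ layers, exactly, on any compact set.*

*Proof.* In Appendix A.4.

The threshold $L=n$ in part 1 is optimal, since with hidden width one the product differs from $I$ by a matrix of rank at most $L$. The connectivity hypotheses are also necessary, in the following sense.

**Proposition 3.5.** *In each case below, at every depth, there is a nonempty proper set $T\subset[n]$ such that the outputs in $T$ depend only on the inputs in $T$.*

1. *A residual network repeats a disconnected tied mask in which no hidden neuron is isolated.*
2. *A plain network repeats a mask that is not 1-connected, after a suitable relabelling of that mask's outputs.*

*Proof.* In Appendix A.5.

Thus a tied mask that uses all $m$ hidden neurons is universal at some depth if and only if $\beta_0=1$. The largest compression ratio of such a mask is exactly $\eta_\tau$, and every spanning tree attains it. To obtain this guarantee from T-IMP, it suffices to protect the MST of $A$ in both $A$ and $B^\top$. Two unrelated trees need not suffice, because $A$ and $B$ could both be lower bidiagonal.

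A plain mask is universal under all relabellings if and only if its core has $\beta_0=1$. The least possible number of weights is then $2n$, one more than a spanning tree has.

### 3.4 Connectivity-Preserving Iterative Magnitude Pruning

For plain networks, fix $\kappa\ge1$ and a weight budget per layer, and start from dense layers.

1. Train the network.
2. In each layer, scan the remaining weights in increasing order of magnitude. Remove a weight if the mask stays $\kappa$-connected. Stop when this round's quota is met.
3. Repeat until the budget is reached or no weight can be removed.

**Theorem 3.6.** *Whatever the data and the training procedure, this algorithm reaches any budget of at least $2(\kappa+1)n$ weights per layer. With budget $2(\kappa+1)n$ and the depth in Corollary 3.3, the resulting masks have at most $32n^2\ell$ weights in total. They represent every dense ReLU network of width $n$ with $\ell$ layers on any compact set.*

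*Proof.* In Appendix A.5.

## 4. Worked Examples

### 4.1 Depth Needed for Full Dimension

Table 1 applies Theorem 3.1 to common masks. Each upper bound holds even if every layer is relabelled independently. The exact values refer to the repeated mask, where fewer layers leave some entry of the product equal to zero.

**Table 1.** Number of layers needed for dimension $n^2$.

| Mask | Weights per layer | Layers |
|---|---|---|
| Tridiagonal | $3n-2$ | exactly $n-1$ |
| Cyclic band with $w\ge2$ diagonals | $wn$ | exactly $\lceil (n-1)/(w-1)\rceil$ |
| Diagonal plus any symmetric tree | $3n-2$ | at most $n-1$ |
| Any connected $d$-regular mask | $dn$ | at most $n-1$ |
| Output of Section 3.4 | at most $2(\kappa+1)n$ | at most $\lceil (n-1)/\kappa\rceil$ |

For the $100\times100$ layers studied by Balwani and Krzyston, $\eta_\tau$ corresponds to 199 weights. Any 99 layers that are 1-connected with 200 weights each have $99\cdot200-98\cdot100=10{,}000$ parameters modulo rescaling of neurons. By Theorem 3.1, all of them are independent.

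### 4.2 Real and Complex Weights Differ

Let $n=3$, and let both masks consist of the off-diagonal entries, so that $K=n-1$. Suppose that $P=AB$ has zeros on the diagonal and ones elsewhere, and put $x_{ik}=A_{ik}B_{ki}$. For distinct $i,j,k$,
$$x_{ik}x_{jk}=P_{ij}P_{ji}=1,\qquad x_{ij}+x_{ik}=P_{ii}=0 .$$
The first equations make the product of all six $x_{ik}$ equal to 1. Over $\mathbb R$, the second make it nonpositive. So $P$ has no real factorization, although $x_{12}=\sqrt{-1}$ leads to a complex one.

## 5. Discussion & Future Work

Up to a constant factor in the number of weights, connectivity is all that a sequence of masks needs in order to match dense layers. Neither randomness nor a designed structure is required, and the property can be enforced during magnitude pruning.

These results concern representation. They trade density for depth, as parameter counting forces at fixed width. They do not show that gradient descent finds the representing weights, and our factorizations may be badly conditioned. It would be useful to know whether expansion of the masks controls this conditioning. The optimal constants in Theorem 3.2 and the case of convolutional weight sharing also remain open.

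## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

**Upper bound.** Rescaling the $(L-1)n$ hidden neurons acts freely on tuples of invertible matrices and preserves their product. Such tuples are dense, which gives the bound. If $|M_t|=(\kappa_t+1)n$ for all $t$, the bound equals $\min\{n^2,n(K+1)\}$.

**Lower bound.** Relabel the neurons layer by layer so that every mask contains the diagonal. This only permutes the rows of the product.

For invertible $W_1,\dots,W_t$, let $P_t=W_t\cdots W_1$. Let $V_t$ be the space of matrices $(\delta P_t)P_t^{-1}$, where $\delta P_t$ ranges over all first-order variations within the masks. Then $\dim V_t$ is the rank of the Jacobian, and the product rule gives
$$V_t=W_t\big(V_{t-1}+W_t^{-1}\mathbb R^{M_t}\big)W_t^{-1}.\tag{1}$$
We may take $V_0$ to be the space of diagonal matrices, since it lies in $W_1^{-1}\mathbb R^{M_1}$.

Let $\mathcal L_t$ be the closure, in the Grassmannians of $\mathbb R^{n\times n}$, of the set of all subspaces of all possible $V_t$. It is invariant under conjugation by invertible diagonal matrices, because all layers can be conjugated at once.

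Call $U\subseteq\mathbb R^{n\times n}$ *columnwise of height $k$* if $U=\{X:Xe_u\in U_u\text{ for all }u\}$ for some $k$-dimensional subspaces $U_u\subseteq\mathbb R^n$. Call it *coordinate* if each $U_u$ is a coordinate subspace $\mathbb R^{I_u}$.

We claim that $\mathcal L_t$ contains a coordinate space of height $\min\{n,1+\kappa_1+\dots+\kappa_t\}$. For $t=L$ this gives the lower bound. The claim holds for $t=0$. Suppose that $U\in\mathcal L_{t-1}$ is coordinate of height $k$, and put $\kappa=\kappa_t$ and $k'=\min\{n,k+\kappa\}$.

*Step 1: every column grows.* For each input $u$, choose a set $J_u$ of $\kappa$ outputs adjacent to $u$. Every set $S$ of at most $n-\kappa$ inputs has at least $|S|$ neighbours outside $J_u$. By Hall's theorem, for generic $W\in\mathbb R^{M_t}$ the submatrix with rows $[n]\setminus J_u$ and columns $I_u$ has rank $\min\{k,n-\kappa\}$. Hence, for all $u$,
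$$\dim\big(\mathbb R^{I_u}+W^{-1}\mathbb R^{J_u}\big)=\dim\big(W\mathbb R^{I_u}+\mathbb R^{J_u}\big)=k'.$$
The spaces on the left define a columnwise space $U(W)\subseteq U+W^{-1}\mathbb R^{M_t}$ of height $k'$.

*Step 2: $WU(W)W^{-1}\in\mathcal L_t$.* Fix $W$. Write $U=\lim_j U^{(j)}$, where each $U^{(j)}$ lies in some $V_{t-1}$. Write each vector of a basis of $U(W)$ as an element of $U$ plus an element of $W^{-1}\mathbb R^{M_t}$, and approximate the first summand in $U^{(j)}$. This exhibits $U(W)$ as a limit of subspaces of $U^{(j)}+W^{-1}\mathbb R^{M_t}$. Now apply (1).

*Step 3: remove the conjugation.* Let $W\to I$ through generic matrices. The columnwise spaces of height $k'$ form a compact set, so along a subsequence $U(W)$ converges to such a space $U'$. Then $WU(W)W^{-1}\to U'$ as well, so $U'\in\mathcal L_t$.

*Step 4: return to a coordinate space.* Conjugation by $D=\operatorname{diag}(s,s^2,\dots,s^n)$ replaces each $U'_u$ by $DU'_u$. Choose a basis of $U'_u$ whose last nonzero entries are in distinct positions. It shows that $DU'_u$ converges to a coordinate subspace as $s\to\infty$. This proves the claim.

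If $K\ge n-1$, the Jacobian has rank $n^2$ at some point. The real image then has nonempty interior. The complex product map is dominant, so its image contains a nonempty Zariski-open set. ∎

### A.2 Lemmas for Real Factorization

We first show that one complete run approximates every matrix up to a triangular factor, by using each layer to annihilate $\kappa$ prescribed directions. We then remove the triangular factors exactly.

A *family* is the image of a polynomial map from a nonempty open semialgebraic subset of a Euclidean space into $GL_n(\mathbb R)$. Products and transposes of families are families. For $1\le h\le n$, an $n\times h$ matrix is *uniform* if all its $h\times h$ minors are nonzero. We write $X_{[h]}$ for the first $h$ rows of $X$.

For subspaces $E_1,\dots,E_n$ of an $h$-dimensional space, put $E_S=\sum_{v\in S}E_v$. They have *surplus $\kappa$* if
$$\dim E_S\ge\min\{h,|S|+\kappa\}\quad\text{for all nonempty }S\subseteq[n].$$
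When the $E_v$ consist of row vectors in $\mathbb R^h$, call an $n\times h$ matrix *admissible* if its $v$-th row lies in $E_v$ for every $v$.

A family $\mathcal W$ has *surplus $\kappa$* if, for every uniform $H$, there are subspaces of surplus $\kappa$ such that every admissible matrix equals $WH$ for some $W$ in the closure of $\mathcal W$. Surplus $\kappa$ implies every smaller surplus.

The first lemma is a case of the Dilworth truncation theorem (Lovász, 1977).

**Lemma A.1.** *Let $h\ge2$, and let $E_1,\dots,E_n$ have surplus $\kappa\ge1$. For a generic linear functional $f$, the spaces $F_v=E_v\cap\ker f$ have surplus $\kappa-1$ in $\ker f$.*

*Proof.* A generic $f$ is nonzero on each $E_v$ and, among such functionals, maximizes $\dim F_S$ for every $S$. Choose $p_v\in E_v$ with $f(p_v)=1$. We prove $\dim F_S\ge\min\{h-1,|S|+\kappa-1\}$ by induction on $|S|$.

If the $p_v$ with $v\in S$ are all congruent modulo $F_S$, then $\dim F_S=\dim E_S-1$ and we are done. This covers $|S|=1$. Otherwise, choose a functional $\varphi$ that vanishes on $F_S$ and for which $v\mapsto\varphi(p_v)$ is not constant on $S$.

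For any functional $g$, define a linear map on $\bigoplus_{v\in S}F_v$ by
$$\pi_\varepsilon(b)=\sum_{v\in S}\Big(b_v-\frac{\varepsilon g(b_v)}{1+\varepsilon g(p_v)}\,p_v\Big).$$
The $v$-th term lies in $E_v\cap\ker(f+\varepsilon g)$. By maximality, $\operatorname{rank}\pi_\varepsilon\le\operatorname{rank}\pi_0$ for small $\varepsilon$.

Let $b\in\ker\pi_0$. Then $\sum_v g(b_v)p_v\in F_S$, since otherwise $\pi_\varepsilon(b)/\varepsilon$ would converge to a vector outside $\operatorname{im}\pi_0$ and the rank would increase. Apply $\varphi$. As $g$ is arbitrary, we get $\sum_v\varphi(p_v)b_v=0$.

So $\ker\pi_0$ is invariant under multiplying each $b_v$ by $\varphi(p_v)$. By polynomial interpolation, it is invariant under restriction to each level set $S_i$ of $v\mapsto\varphi(p_v)$. Therefore $F_S=\bigoplus_iF_{S_i}$. The $S_i$ are proper subsets of $S$, so induction gives
$$\dim F_S\ge\sum_i\min\{h-1,|S_i|+\kappa-1\}\ge\min\{h-1,|S|+\kappa-1\}.\qquad∎$$

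**Lemma A.2.** *Let $E_1,\dots,E_n\subseteq\mathbb R^h$ have surplus $\kappa$, where $0\le\kappa<h\le n$. For a dense set of matrices $G=[G_1\,|\,G_2]\in GL_h(\mathbb R)$, where $G_2$ has $\kappa$ columns, the following hold.*

1. *Some admissible $Z_0$ has $Z_0G_2=0$ and $Z_0G_1$ uniform.*
2. *Every $n\times\kappa$ matrix equals $ZG_2$ for some admissible $Z$.*

*Proof.* Choose the columns of $G_2$ generically, one at a time, and apply Lemma A.1 to each. The spaces $F_v=\{a\in E_v:aG_2=0\}$ then satisfy $\dim F_S\ge\min\{h-\kappa,|S|\}$.

Rado's theorem (1942) states that a collection of subspaces has linearly independent representatives if any $j$ of them span at least $j$ dimensions. So any $h-\kappa$ of the $F_v$ have independent representatives. For generic $z_v\in F_v$, every $h-\kappa$ of the $z_v$ are therefore independent. Take these as the rows of $Z_0$. Multiplication by $G_1$ is injective on $\{a:aG_2=0\}$, which proves part 1.

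Since $\dim E_v\ge\kappa$, we have $E_vG_2=\mathbb R^\kappa$ for all $v$ on an open dense set of $G$. This proves part 2. ∎

**Lemma A.3.** *Let $\mathcal W_1,\dots,\mathcal W_r$ be families whose surpluses sum to $h-1$, and let $H$ be a uniform $n\times h$ matrix. Then the matrices $\Lambda(PH)_{[h]}$, with $P\in\mathcal W_r\cdots\mathcal W_1$ and $\Lambda$ lower triangular, are dense in $\mathbb R^{h\times h}$.*

*Proof.* Let $\mathcal Z$ be the closure of this set. It is invariant under left multiplication by lower triangular matrices. We use induction on $r$. If $r=0$, then $h=1$, $P=I$ and $H_{[1]}\ne0$, so the claim holds.

Let $r\ge1$, let $\kappa$ be the surplus of $\mathcal W_1$, and put $h'=h-\kappa\ge1$. Apply Lemma A.2 to the subspaces given by $\mathcal W_1$ and $H$, obtaining $G$ and $Z_0$. The $n\times h'$ matrix $H'=Z_0G_1$ is uniform. By induction, there are $P'\in\mathcal W_r\cdots\mathcal W_2$ and a lower triangular $\Lambda'$ such that $F=\Lambda'(P'H')_{[h']}$ is as close to $I$ as we wish. In particular, $F$ and $\Lambda'$ are invertible.

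The next $\kappa$ rows of $P'H'$ can be cleared using the first $h'$. So $\Lambda'$ extends to an invertible lower triangular $h\times h$ matrix $\Lambda$ such that $R=\Lambda P'_{[h]}$ satisfies $RH'=\binom{F}{0}$.

Since $P'$ is invertible, $R$ has rank $h$. By part 2 of Lemma A.2, some admissible $Z$ satisfies $RZG_2=\binom{0}{I_\kappa}$. For a fixed matrix $N$, we then have
$$R(Z_0+\varepsilon Z)G=\begin{pmatrix}F+O(\varepsilon)&0\\ \varepsilon N&\varepsilon I_\kappa\end{pmatrix}.$$
This matrix lies in $\mathcal ZG$, because $Z_0+\varepsilon Z$ is admissible.

Divide the last $\kappa$ rows by $\varepsilon$, let $\varepsilon\to0$, and clear $N$ using the rows of $F$. This gives $\operatorname{diag}(F,I_\kappa)\in\mathcal ZG$. Letting $F\to I$ gives $G^{-1}\in\mathcal Z$. The matrices $G$ are dense, so $\mathcal Z=\mathbb R^{h\times h}$. ∎

Call a family $\mathcal Y$ *full* if $\{\Lambda P:P\in\mathcal Y,\ \Lambda\text{ lower triangular}\}$ is dense in $\mathbb R^{n\times n}$. Lemma A.3 with $H=I$ shows that a product of families with total surplus at least $n-1$ is full. Let $\mathcal D$ be the set of diagonal matrices, and put $D_\varepsilon=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{n-1})$.

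**Lemma A.4.** *Suppose that $\mathcal Y_1$ and $\mathcal Y_2^\top$ are full. For $X$ and $Y$ each outside a null set, $YD_\varepsilon X\in\mathcal Y_2\mathcal D\mathcal Y_1$ for all sufficiently small $\varepsilon>0$.*

*Proof.* The map $(\Lambda,\theta)\mapsto\Lambda P(\theta)$ associated with $\mathcal Y_1$ has a dense semialgebraic image, so the complement of its image is null. By Sard's theorem, almost every $X$ is an invertible regular value in the image. The map has a smooth right inverse near such an $X$.

Hence, for upper unitriangular $\Upsilon$ near $I$, there is a lower unitriangular $C=C(\Upsilon)$, smooth in $\Upsilon$, with $C\Upsilon X\in\mathcal D\mathcal Y_1$. By transposition, for almost every $Y$ and lower unitriangular $\Lambda$ near $I$, there is a smooth upper unitriangular $R=R(\Lambda)$ with $Y\Lambda R\in\mathcal Y_2\mathcal D$.

For $s\in\mathbb R^{n-1}$, put $D(s)=\operatorname{diag}(1,s_1,s_1s_2,\dots,s_1\cdots s_{n-1})$. Then
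$$Y\Lambda\,R\,D(s)\,C\,\Upsilon X\in\mathcal Y_2\mathcal D\mathcal Y_1.\tag{2}$$
We rewrite $RD(s)C$ in three steps.

- We have $RD(s)=D(s)R_s$, where $R_s$ is upper unitriangular with entries $R_{ij}s_i\cdots s_{j-1}$ for $i<j$. Note that $R_0=I$.
- For small $s$, there is a smooth LDU factorization $R_sC=C'\Delta R'$. At $s=0$ it has $C'=C$ and $\Delta=R'=I$.
- We have $D(s)C'=C''D(s)$, where $C''$ is lower unitriangular with entries $C'_{ij}s_j\cdots s_{i-1}$ for $i>j$. At $s=0$, $C''=I$.

Moreover, $D(s)\Delta=\Delta_{11}D(s')$, where $s'_k=s_k\Delta_{k+1,k+1}/\Delta_{kk}$. The scalar $\Delta_{11}$ can be absorbed into $\mathcal D$, so (2) becomes
$$Y(\Lambda C'')\,D(s')\,(R'\Upsilon)X\in\mathcal Y_2\mathcal D\mathcal Y_1 .$$

The smooth map $(\Lambda,s,\Upsilon)\mapsto(\Lambda C'',s',R'\Upsilon)$ is the identity on $\{s=0\}$, and $\partial s'/\partial s=I$ there. Its differential at $(I,0,I)$ is therefore invertible. By the inverse function theorem, its image contains $(I,(\varepsilon,\dots,\varepsilon),I)$ for all small $\varepsilon$. ∎

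**Lemma A.5.** *If $\mathcal Y_1,\mathcal Y_2^\top,\mathcal Y_3,\mathcal Y_4^\top$ are full, then $GL_n(\mathbb R)\subseteq\mathcal Y_4\mathcal D\mathcal Y_3\,\mathcal Y_2\mathcal D\mathcal Y_1$.*

*Proof.* Let $Q$ be invertible, and let $J$ be the permutation matrix that reverses the coordinates. Then $J^2=I$ and $D_\varepsilon JD_\varepsilon=\varepsilon^{n-1}J$.

Given invertible $X$ and $Y'$, put $Y=QX^{-1}J$ and $X'=J(Y')^{-1}$. These substitutions are diffeomorphisms of $GL_n(\mathbb R)$, so they preserve null sets. We can therefore choose $X$ and $Y'$ so that Lemma A.4 applies both to $(X,Y')$ with $\mathcal Y_1,\mathcal Y_2$ and to $(X',Y)$ with $\mathcal Y_3,\mathcal Y_4$. For small $\varepsilon>0$,
$$(YD_\varepsilon X')(Y'D_\varepsilon X)=\varepsilon^{n-1}YJX=\varepsilon^{n-1}Q .$$
Absorb the scalar into a diagonal factor. ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

**Theorem 3.2.** Let $M$ be $\kappa$-connected. The invertible matrices in $\mathbb R^M$ form a family with closure $\mathbb R^M$. Given a uniform $n\times h$ matrix $H$, let $E_v$ be spanned by the rows of $H$ indexed by $N(\{v\})$. The admissible matrices are exactly the $WH$ with $W\in\mathbb R^M$, and
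$$\dim E_S=\min\{h,|N(S)|\}\ge\min\{h,|S|+\kappa\}.$$
So this family has surplus $\kappa$, and the same holds for its transpose.

The product over a complete run and its transpose are therefore full. Diagonal factors can be absorbed into an adjacent layer without leaving its mask, so Lemma A.5 gives the first statement. Every matrix has the form $Q_2DQ_1$ with $Q_1,Q_2$ invertible and $D$ diagonal, which gives the second. ∎

**Corollary 3.3.** Factor each weight matrix of $f$ over $8\lceil(n-1)/\kappa\rceil$ consecutive masks. Within each such group we use the standard device of keeping the ReLUs in their linear range (see, e.g., Giannou et al., 2023). The inputs to the group form a compact set, so the internal biases can be chosen successively to make every internal pre-activation positive. The group then computes an affine map with the required linear part. Its last bias supplies the required constant term. The ReLUs between groups are those of $f$. ∎

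### A.4 Proof of Theorem 3.4

**Part 1.** We repeat the induction of Appendix A.1, starting from $V_0=0$. In (1), replace $\mathbb R^{M_t}$ by the space of first-order variations of $W=I+BA$. Invariance under diagonal conjugation holds because
$$D(I+BA)D^{-1}=I+(DB)(AD^{-1}).\tag{3}$$

Only Step 1 needs a new argument. Identify the mask $M$ with its 0–1 matrix, and take $A=-\varepsilon M$ and $B=\varepsilon M^\top$. For an input $u$, choose an adjacent hidden neuron $j$. Varying $A_{ju}$ gives $\delta W=Be_je_u^\top$. For small $\varepsilon>0$, the vector
$$W^{-1}Be_j=\varepsilon\sum_{r\ge0}\varepsilon^{2r}(M^\top M)^rM^\top e_j$$
has only positive entries, because $M$ is connected. It therefore lies in no proper coordinate subspace, and the height increases from $k$ to $\min\{n,k+1\}$. Since $W\to I$ as $\varepsilon\to0$, Steps 2–4 apply.

**Part 2.** For one block, let $\mathcal W$ be the family of invertible matrices $D(I+BA)$ with $D$ diagonal. Its closure contains all matrices $D+BA$. By (3) and the tying of the masks, $\mathcal W^\top=\mathcal W$.

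We show that $\mathcal W$ has surplus 1. Given a uniform $n\times h$ matrix $H$, fix a generic $A$. Let $E_v$ be spanned by the row $H_v$ and the rows $(AH)_j$ with $j$ adjacent to $v$. Every admissible matrix has the form $(D+BA)H$.

If $|S|\ge h$, the rows $H_v$ with $v\in S$ already span $\mathbb R^h$. If $0<|S|<h$, connectedness gives a hidden neuron $j$ adjacent both to $S$ and to some $u\notin S$. By uniformity, $H_u$ is outside the span of the rows indexed by $S$. For generic $A$ the same holds for $(AH)_j$, so $\dim E_S\ge|S|+1$.

Now apply Lemma A.5 to four runs of $n-1$ blocks. All diagonal factors that occur are invertible, so by (3) they can be collected at either end. Every invertible matrix can thus be written both as $PD$ and as $D'P'$, where $P$ and $P'$ are products over these $4(n-1)$ blocks.

Writing an arbitrary matrix as $Q_2DQ_1$, we obtain a factorization $P_2D''P_1$ with $D''$ diagonal. Use $n$ blocks in the middle to produce $D''$. The $u$-th of them uses one hidden neighbour of $u$ to compute $I+(D''_{uu}-1)e_ue_u^\top$. The total is $9n-8$ blocks, and any remaining blocks are set to the identity.

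**Part 3.** On a compact set, a large bias $b$ makes a block affine with linear part $I+BA$, and $c$ sets its constant term freely. So $9n$ blocks compute any affine map. One block can apply the ReLU to one coordinate, since $x_u+\sigma(-x_u)=\sigma(x_u)$. Each dense layer therefore needs at most $10n$ blocks. ∎

### A.5 Proofs of Proposition 3.5 and Theorem 3.6

**Proposition 3.5.** In case 1, every component of the mask contains an input. Let $T$ be the set of inputs in one component. No block passes information between $T$ and its complement.

In case 2, there is a nonempty set $S$ of outputs with $|N(S)|\le\min\{|S|,n-1\}$. If $S=[n]$, drop one element, so that $|N(S)|\le|S|<n$. Choose $T\supseteq N(S)$ with $|T|=|S|$, and relabel the outputs so that $S=T$. In every layer, the outputs in $T$ then depend only on the inputs in $T$. ∎

**Theorem 3.6.** We show that a $\kappa$-connected mask from which no edge can be removed has at most $2(\kappa+1)n$ edges. Bounds of this kind are due to Mader (1985). We give a short proof by the usual uncrossing argument for surplus (Lovász & Plummer, 1986).

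Removing any edge $(v,u)$ creates a forbidden empty block. After shrinking that block, we obtain a block $S\times T$ with $|S|+|T|=n-\kappa+1$ whose only edge is $(v,u)$. Fix such a block for each edge. Charge the edge to its row if $|S|\le|T|$, and to its column otherwise.

Put $g(S)=|N(S)|-|S|$. This function is submodular, and $g(S)\ge\kappa$ whenever $1\le|S|\le n-\kappa$. Each chosen block has $|N(S)|\le n-|T|+1$, that is, $g(S)\le\kappa$.

Suppose that two edges $(v,u_1)$ and $(v,u_2)$ are charged to row $v$, with row sets $S_1$ and $S_2$. Both sets contain $v$ and have size at most $(n-\kappa+1)/2$, so $|S_1\cup S_2|\le n-\kappa$. Submodularity gives $g(S_1\cap S_2)\le\kappa$.

Removing $v$ from $S_1\cap S_2$ removes both $u_1$ and $u_2$ from its neighbourhood. The remaining set has $g\le\kappa-1$, so it is empty. Thus $S_1\cap S_2=\{v\}$, and $v$ has degree at most $\kappa+1$.

Every row is therefore charged at most $\kappa+1$ times, and by symmetry so is every column. This proves the bound, so the algorithm cannot stall above $2(\kappa+1)n$ weights.

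Finally, for $1\le\kappa\le n-1$,
$$(\kappa+1)\Big\lceil\frac{n-1}{\kappa}\Big\rceil\le\frac{(\kappa+1)(n+\kappa-2)}{\kappa}=n+\kappa-1+\frac{n-2}{\kappa}\le2n,$$
where the last step follows by convexity in $\kappa$ from the two endpoint values. The total number of weights is at most $8\ell\lceil(n-1)/\kappa\rceil\cdot2(\kappa+1)n\le32n^2\ell$. Corollary 3.3 gives the representation. ∎
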